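# Overfitting Thresholds of Spectral Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral graph neural network (GNN) of polynomial order $K$ has only $K+1$ filter coefficients, which suggests that few labels should suffice to fit them. We show that exponentially many can be necessary, and we determine the exact rate. We study least-squares filters of the adjacency matrix on the two-class contextual stochastic block model with constant average degree, using $m$ labels and order $K=\lfloor\alpha\log m\rfloor$. If the edges are independent of the classes, the gap between test and training loss vanishes for $\alpha<\alpha_*\approx1.366$ and diverges for $\alpha>\alpha_*$. If the graph is homophilic or heterophilic, however weakly, the threshold drops to $\alpha=1/2$ for almost every feature signal-to-noise ratio. Above $1/2$, class structure multiplies the excess test loss by $m^{1+o(1)}$. We compute the exponent of the excess loss in both cases. It does not depend on the average degree, the feature strength or the polynomial basis.

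## 1 Introduction

A linear spectral GNN applies a polynomial of a graph matrix to the node features. For two classes, adjacency matrix $A$ and a feature vector $x\in\mathbb R^n$, its output is

$$\hat y=g(A)x,\qquad g=\sum_{k=0}^K\theta_kT_k, \tag{1}$$

where $\{T_k\}$ is a polynomial basis and the $\theta_k$ are learned from $m$ labelled nodes.

The paper *Generalization of Spectral Graph Neural Networks* [GS] asks how homophily and the order $K$ affect generalization on the contextual stochastic block model (cSBM). It derives a stability bound in terms of the walk counts $A^k_{ij}$. That bound is largest when the graph has no class structure, and it may grow with $K$. An upper bound cannot show that overfitting actually occurs, so the following question remains: *at what order does a spectral GNN start to overfit, and does homophily postpone that point or bring it forward?*

We answer this question for least-squares training. The critical order is logarithmic in $m$, and homophily brings it forward.

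**Contributions.**

- We identify the training and test norms of a filter, up to factors $m^{o(1)}$, with one weighted supremum taken over two different intervals (Theorem 4). This gives upper and lower bounds on the excess test loss, and generalization for $\alpha<1/2$ (Theorem 5).
- Without class structure, the lower bound is attained. Generalization then requires $e^{(1/\alpha_*+o(1))K}$ labels, where $1/\alpha_*\approx0.732$ (Theorem 6).
- With homophily or heterophily, the upper bound is attained for almost every feature strength. Generalization then requires $e^{(2+o(1))K}$ labels (Theorem 7).
- Disconnecting a vanishing fraction of the nodes removes both thresholds (Proposition 8).

## 2 Related Works

**Previous work.** Stability bounds for GNNs were developed by Verma & Zhang (2019) and Cong et al. (2021). The closest works to ours are [GS] and Martirosyan et al. (2026). The latter bound the Gaussian complexity of norm-constrained spectral GNNs in terms of order and basis. Both give upper bounds only.

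Shi et al. (2024) and Duranthon & Zdeborová (2025) use statistical physics to compute test errors when the feature weights are trained and the filter is prescribed. Baranwal (2026) studies the value of depth on the same sparse limit as ours, for a classifier that is not trained.

Our proofs borrow from two other areas. In scalar polynomial regression, the sample size needed for stability depends on the sampling measure (Cohen et al., 2013; Cohen & Migliorati, 2017), and Gaussian sampling is known to be very demanding (Tang & Zhou, 2014). The weighted potential theory in Appendix A is classical (Mhaskar & Saff, 1985; Saff & Totik, 1997). Batenkov et al. (2019) apply it to extrapolation. In random graph theory, it is well known that high-degree vertices govern the spectral tail (Semerjian & Cugliandolo, 2002; Krivelevich & Sudakov, 2003), and that removing them regularizes the spectrum (Feige & Ofek, 2005).

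**Our work.** We obtain matching upper and lower exponents for a trained filter whose order grows with the sample size. A node does not observe $g$ at a single frequency, so scalar regression results do not apply directly. The effect of homophily also needs a lower bound on how much the approximation error improves with the order. We prove such a bound in Lemma 18 without computing the optimal filter.

## 3 Problem Setup

The labels $y_i\in\{\pm1\}$ are independent and uniform. Given the labels, edges appear independently with

$$P(A_{ij}=1\mid y)=\frac{d+\lambda\sqrt d\,y_iy_j}{n}.$$

Put $\rho=\lambda/\sqrt d$. The edge homophily ratio tends to $(1+\rho)/2$, so $\lambda>0$ is homophilic and $\lambda<0$ is heterophilic.

The features are $x_i=\sqrt s\,y_i+\xi_i$, with independent $\xi_i\sim\mathcal N(0,1)$. Up to scale, this is what a fixed linear feature map produces from the Gaussian features of the cSBM (Deshpande et al., 2018).

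Let $\mathcal P_k$ denote the real polynomials of degree at most $k$. The trained filter $\hat g$ minimizes the mean squared error of (1) on nodes $1,\dots,m$ over $\mathcal P_K$. It does not depend on the basis. The test loss is the mean squared error on the remaining nodes.

### 3.1 Assumptions

**Assumption 1** (Fixed Parameters). The parameters $d>0$, $|\lambda|<\sqrt d$, $s>0$ and $\alpha>0$ are fixed, and $K=\lfloor\alpha\log m\rfloor$. Logarithms are natural.

**Assumption 2** (Large Graph). We let $n\to\infty$ first and then $m\to\infty$.

This is the order of limits in Lemma 10 of [GS]. By standard local convergence, the neighbourhoods of the training nodes become $m$ independent copies of a Poisson($d$) Galton–Watson tree $\mathcal T$ with root $o$. Given $\mathcal T$, the root label is uniform, and each child independently keeps its parent's label with probability $(1+\rho)/2$. The test loss becomes an expectation over this tree. We work in this limit, so our results also hold on finite graphs when $n$ grows sufficiently fast with $m$.

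Set

$$L=\log m,\qquad \Delta=L/\log L,\qquad M=A/\sqrt\Delta .$$

Replacing $A$ by $M$ does not change the model. Write $\phi(g)=(g(M)x)_o$, and let $\phi_i(g)$ and $y_i$ be the output and root label of the $i$-th training tree. The losses and their associated norms are

$$\mathcal L_S(g)=\frac1m\sum_{i=1}^m(y_i-\phi_i(g))^2,\qquad \mathcal L(g)=\mathbb E(y_o-\phi(g))^2,$$

$$\|g\|_S^2=\frac1m\sum_{i=1}^m\phi_i(g)^2,\qquad \|g\|^2=\mathbb E\phi(g)^2.$$

Let $g^*$ minimize $\mathcal L$ over $\mathcal P_K$. We study

$$\mathrm{Gap}=\mathcal L(\hat g)-\mathcal L_S(\hat g),\qquad \mathcal E=\mathcal L(\hat g)-\mathcal L(g^*)=\|\hat g-g^*\|^2 .$$

"With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$. The letter $c$ denotes a positive constant that may change from line to line.

## 4 General Results

We first describe which values of a filter the training set controls.

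**Definition 3** (Weighted Norm and Extrapolation Exponent). For $\tau\in(0,\infty]$, let

$$|g|_\tau=\sup_{u\in\mathbb R,\ |u|\le\tau}|g(u)|\,m^{-u^2/2}.$$

Let

$$J(\alpha)=\max_{t\ge0}\Big(2\alpha t-\tfrac12\sinh 2t\Big)=\begin{cases}0,&\alpha\le\frac12,\\ \alpha\operatorname{arccosh}(2\alpha)-\sqrt{\alpha^2-\frac14},&\alpha>\frac12.\end{cases}$$

Let $\alpha_*\approx1.366$ be the solution of $J(\alpha_*)=1$.

**Theorem 4** (Training and Test Norms). *W.h.p., uniformly over $g\in\mathcal P_K$,*

$$\|g\|_S=m^{o(1)}|g|_1,\qquad \|g\|=m^{o(1)}|g|_\infty .$$

*In particular, $\hat g$ is unique and $\max_{g\ne0}\|g\|^2/\|g\|_S^2=m^{J(\alpha)+o(1)}$.*

*Proof sketch.* The output at a node is determined, up to a negligible error, by a ball with $m^{o(1)}$ vertices. This ball has an eigenvalue near $u$ essentially only if it contains a vertex of degree at least about $u^2\Delta$. That event has probability $m^{-u^2+o(1)}$. The training set therefore sees the range $|u|\le1$, while the test set sees every $u$. The full proof is in Appendix B. $\square$

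**Theorem 5** (Excess Loss). *For all $\lambda$ and $s$, w.h.p.,*

$$m^{J(\alpha)-1-o(1)}\le\mathcal E\le m^{J(\alpha)+o(1)} .$$

*If $\alpha<1/2$, then w.h.p. $\mathcal E+|\mathrm{Gap}|\le m^{-c}$.*

*Remark.* Extrapolating beyond the degrees seen in training can amplify a squared error by $m^{J(\alpha)}$. The lower bound corresponds to amplifying sampling noise of size $1/m$. The upper bound corresponds to amplifying an error of constant size. The proof is in Appendix C.1.

## 5 Further Analysis

For $\alpha>1/2$, homophily decides which bound in Theorem 5 is attained.

### 5.1 Graphs Without Class Structure

**Theorem 6.** *Let $\lambda=0$. For all $s>0$ and $\alpha>0$, w.h.p.,*

$$\mathcal E=m^{J(\alpha)-1+o(1)},\qquad |\mathrm{Gap}-\mathcal E|\le m^{-1/2+o(1)}.$$

*Thus the gap tends to $0$ for $\alpha<\alpha_*$ and to $\infty$ for $\alpha>\alpha_*$.*

*Remark.* Here the optimal filter is a constant, so only sampling noise is amplified. The proof is in Appendix C.2.

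### 5.2 Homophilic and Heterophilic Graphs

**Theorem 7.** *Let $\lambda\neq0$. For Lebesgue-almost every $s>0$ and every $\alpha>1/2$, w.h.p.,*

$$\mathcal E=m^{J(\alpha)+o(1)},\qquad \mathrm{Gap}=m^{J(\alpha)+o(1)} .$$

*Thus, with Theorem 5, the gap tends to $0$ for $\alpha<1/2$ and to $\infty$ for $\alpha>1/2$.*

*Proof sketch.* If $\hat g$ grew more slowly than the extremal rate outside $[-1,1]$, a polynomial of proportionally lower order would match it on the training set. The approximation error would then be constant, up to $m^{-c}$, over a whole range of orders. We rule out such plateaus. When $\lambda\ne0$, the neighbours of a hub have correlated labels, so high frequencies carry much more signal than noise. This is incompatible with a plateau that persists across values of $s$. Analyticity in $s$ then confines plateaus to a null set. The full proof is in Appendix D. $\square$

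*Remark.* Class structure gives the higher orders something real to fit, and least squares fits it at the expense of unseen hubs. Consequently $\lambda=0$ tolerates the highest order, although it is the worst case for the bound in Proposition 16 of [GS]. That bound concerns gradient descent with bounded loss and bounded parameters, so the two statements do not formally conflict.

### 5.3 Practical Implications

**Pruning hubs.** A small change to the graph prevents the divergence.

**Proposition 8.** *Before training and testing, delete all edges at nodes of degree greater than $\Delta/2$. For all $\lambda$, $s$ and $\alpha$, w.h.p. the least-squares filter on the pruned graph has gap at most $m^{-c}$ in absolute value, and test loss at most $\mathcal L(g^*)+m^{-c}$.*

The proof is in Appendix D.3.

**Loss gap and accuracy gap.** The classifiers $\operatorname{sign}\phi(g)$ have VC dimension at most $K+1$, so the accuracy gap is $O_P(\sqrt{K/m})$ in every regime above. The loss diverges through very large outputs at rare nodes. One gap therefore cannot serve as a proxy for the other.

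## 6 Conclusion, Limitations, and Future Work

On the sparse cSBM, a least-squares adjacency filter overfits beyond order $\alpha_*\log m$ without class structure, and beyond order $\frac12\log m$ with it.

The results are asymptotic. The $o(1)$ terms in our proofs decay very slowly, and we make no claim about benchmark-sized graphs. We do not know whether the exceptional set of $s$ in Theorem 7 is empty.

We treat the matrix $A$, in whose powers the bounds of [GS] are expressed, with the squared loss and a fixed feature map. Degree normalization changes the spectral tail and needs a different analysis. Cross-entropy and jointly trained feature maps also remain open.

# Appendix

Throughout, $m$ is large and all polynomials have degree at most $\kappa L$, for a fixed $\kappa\ge\alpha+1$. Estimates are uniform over these polynomials and over $\tau$ in the stated ranges. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(m^{-C})$ for every $C$. For vectors, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the usual norms. We write

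$$\bar g(t)=\max_{-t\le u\le t}|g(u)|,\qquad \mathrm{Tail}_{\tau,\tau'}(g)=\sup_{\tau\le t\le\tau'}m^{-t^2}\big(1+\bar g(t)^2\big).$$

## A Weighted Polynomials

**Lemma 9** (Classical Inequalities; Borwein & Erdélyi, 1995; Levin, 1996).

(a) *(Bernstein) If $g\in\mathcal P_k$, $t>0$ and $z\in\mathbb C$, then $|g(z)|\le(1+2|z|/t)^k\bar g(t)$.*

(b) *(Remez) If $g\in\mathcal P_k$ and $|g|\le1$ on all but a fraction $\epsilon\le1/2$ of an interval, then $|g|\le e^{3k\sqrt\epsilon}$ on the whole interval.*

(c) *(Cartan) Let $\Omega'$ be a compact subset of an open disc $\Omega$. There are $C,c>0$ with the following property. If $\Phi$ is analytic on $\Omega$, $|\Phi|\le1$, and $\max_{\Omega'}|\Phi|\ge e^{-D}$ with $D>0$, then $\{z\in\Omega'\cap\mathbb R:|\Phi(z)|\le e^{-tD}\}$ has measure at most $Ce^{-ct}$ for all $t>0$.*

Parts (b) and (a), respectively, give

$$|g|_1\le m^{3\kappa\sqrt{1-\tau}}|g|_\tau\quad(\tfrac12\le\tau\le1),\qquad |g|_\infty=|g|_C\quad\text{for all large constants }C. \tag{2}$$

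**Lemma 10** (Extrapolation). *Let $g\in\mathcal P_{\alpha L}$.*

(a) *$|g|_\infty^2\le m^{J(\alpha)}|g|_1^2$.*

(b) *If $\tau>\sqrt{2\alpha}$ is fixed, then $\mathrm{Tail}_{\tau,\infty}(g)\le m^{-c}(1+|g|_\tau^2)$.*

(c) *There are $u_0=u_0(\alpha)$ and a nonzero $\omega\in\mathcal P_{\alpha L}$ with $\omega(u_0)^2m^{-u_0^2}\ge m^{J(\alpha)-o(1)}|\omega|_1^2$.*

*Proof.* Write $z=(w+w^{-1})/2$ with $|w|\ge1$, and put

$$V_\alpha(z)=\alpha\log|w|+\tfrac14\big(1+\operatorname{Re}w^{-2}\big).$$

This function is continuous, is harmonic off $[-1,1]$, and equals $z^2/2$ on $[-1,1]$.

(a) The function $L^{-1}\log|g|-V_\alpha$ is subharmonic off $[-1,1]$ and bounded above at infinity. The maximum principle gives

$$|g(z)|\le|g|_1\,m^{V_\alpha(z)} . \tag{3}$$

At $z=\pm\cosh t$ we have $2V_\alpha(z)-z^2=2\alpha t-\frac12\sinh2t$, which proves (a).

(b) Put $a=\sqrt{2\alpha}$. Apply (3) to $u\mapsto g(au)$, with $(a^2L,\frac12)$ in place of $(L,\alpha)$. For $|u|=a\cosh t$ this gives

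$$g(u)^2m^{-u^2}\le|g|_a^2\,m^{a^2(t-\frac12\sinh2t)}.$$

Fix $\tau'\in(a,\tau)$. For $|u|\ge\tau'$ the right side is at most $m^{-c}|g|_\tau^2$. For $|u|\le\tau'$ we have $g(u)^2m^{-\tau^2}\le m^{\tau'^2-\tau^2}|g|_\tau^2$. These two bounds prove (b).

(c) For $\alpha\le1/2$, take $\omega=1$ and $u_0=0$.

For $\beta>1/2$, let $\varrho_\beta$ be the image under $\cos$ of the positive measure $\pi^{-1}(\beta-\frac12\cos2\varphi)\,d\varphi$ on $[0,\pi]$. The expansion

$$\log|z-\cos\varphi|=\log|w/2|-2\sum_{k\ge1}k^{-1}\operatorname{Re}(w^{-k})\cos k\varphi$$

gives $\int\log|z-v|\,d\varrho_\beta(v)=V_\beta(z)-\frac14-\beta\log2$.

Let $\omega_\beta$ have leading coefficient $m^{1/4+\beta\log2}$ and $\lfloor\beta L\rfloor$ zeros at equally spaced quantiles of $\varrho_\beta$. Its zero-counting measure divided by $L$ converges weakly to $\varrho_\beta$. Hence

$$|\omega_\beta|=m^{V_\beta+o(1)}\ \text{ locally uniformly off }[-1,1],\qquad |\omega_\beta|_1\le m^{o(1)}. \tag{4}$$

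The second bound uses upper semicontinuity of $\log|z-v|$ and continuity of $V_\beta$. For $\alpha>1/2$, take $\omega=\omega_\alpha$ and $u_0=\cosh t_0$, where $t_0>0$ is the maximizer in Definition 3. $\square$

**Lemma 11** (Order Reduction). *For $\alpha>1/2$ and $\delta>0$ there is $\epsilon\in(0,\alpha-\frac12)$ with the following property. If $g\in\mathcal P_{\alpha L}$, $|g|_1\le m^\epsilon$ and $|g|_\infty^2\le m^{J(\alpha)-\delta}$, then some $g_-\in\mathcal P_{(\alpha-\epsilon)L}$ satisfies $|g-g_-|_1\le m^{-\epsilon}$.*

*Proof.* Let $\Xi=L^{-1}\log|g|-V_\alpha$. By (3), $\Xi\le\epsilon$ everywhere. Fix an interval around $u_0>1$ on which $2V_\alpha(u)-u^2\ge J(\alpha)-\delta/2$. On this interval $\Xi\le-\delta/4$. The two-constants theorem gives $\Xi\le\epsilon-c_1$ on the ellipse $\Gamma=\{|w|=2\}$, where $c_1>0$ depends only on $\alpha$ and $\delta$.

Let $\beta=\alpha-\epsilon$, and let $g_-$ be the remainder of $g$ modulo $\omega_\beta$. Hermite's formula gives, for $u\in[-1,1]$,

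$$g(u)-g_-(u)=\frac{\omega_\beta(u)}{2\pi i}\oint_\Gamma\frac{g(z)\,dz}{\omega_\beta(z)(z-u)} .$$

By (4), $|g-g_-|_1\le m^{\epsilon-c_1+\epsilon\log2+o(1)}$. It suffices to take $\epsilon\le c_1/4$. $\square$

## B Training and Test Norms

### B.1 Lemmas for Theorem 4

Put

$$\eta=(\log L)^{-1/10},\qquad r=\lceil\eta^5L\rceil,\qquad b=2d+2 .$$

Let $B$ and $B^+$ be the balls around $o$ of radii $r$ and $\lceil\kappa L\rceil$. Let $X=1+\max_{v\in B^+}|x_v|$. Let $\mathcal G$ be the following event, which depends only on $\mathcal T$:

- **(G1)** Every vertex of $B^+$ has degree at most $L$.
- **(G2)** For all $v\in B$ and $j\ge0$, at most $L^{1.1}b^j$ vertices lie within distance $j$ of $v$.
- **(G3)** At most $\log L$ vertices of $B$ have degree greater than $\eta^4\Delta$.

On $\mathcal G$ we have $|B|\le e^{O(r)}=m^{o(1)}$ and $|B^+|\le m^{O(1)}$. Consequently $\mathbb E[X^4\mid\mathcal T]=O(L^2)$ and $P(X>L\mid\mathcal T)\le\mathrm{negl}$ on $\mathcal G$.

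For a subforest $F$ determined by $\mathcal T$, let $M_F$ be its adjacency matrix divided by $\sqrt\Delta$, and put

$$U_F=\max\Big\{\eta,\ \max_{v\in B}\sqrt{\deg_F(v)/\Delta}\Big\}.$$

Write $U=U_{\mathcal T}$ and $E_\tau=\mathcal G\cap\{U\le\tau\}$.

**Lemma 12** (Typical Trees). *The probability $P(\mathcal G^c)$ is negligible. Uniformly for bounded $t,t'\ge0$:*

(a) *$P(\mathcal G,\,U\ge t)\le m^{-t^2+o(1)}$. Hence $\mathbb E[m^{U^2};E_C]\le m^{o(1)}$ for each fixed $C$.*

(b) *The probability that $\mathcal G$ holds and two distinct vertices of $B$ have degrees at least $t^2\Delta$ and $t'^2\Delta$ is at most $m^{-t^2-t'^2+o(1)}$.*

*Proof.* Uniformly for $t\ge\eta^2$, the Poisson tail satisfies

$$P(1+\mathrm{Poi}(d)\ge t^2\Delta)\le m^{-(1-o(1))t^2}. \tag{5}$$

Since $\mathbb E|B^+|\le m^{O(1)}$, (G1) fails with negligible probability.

Let $Z_j(v)$ count the descendants of $v$ that are $j$ generations below it. Because $e^t-1\le2t$ on $[0,1]$, the process $\exp(Z_j(v)/b^j)$ is a supermartingale. Therefore

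$$P\big(\sup_jZ_j(v)/b^j>t\big)\le e^{1-t}. \tag{6}$$

Take $t=L^{1.1}/4$ and a union bound over $v\in B$. Summing over the ancestors of $v$ and over generations gives (G2).

In breadth-first order the offspring numbers are i.i.d., and (G2) confines $B$ to the first $e^{O(r)}$ vertices. By (5), the probability that (G2) holds and (G3) fails is at most $(e^{O(r)}m^{-\eta^4/2})^{\log L}$, which is negligible. Union bounds over one or two of these vertices give the tail bounds in (a) and (b). The expectation bound follows by splitting the range of $U^2$ into intervals of length $1/L$. $\square$

**Lemma 13** (Locality). *On $\mathcal G$ we have $\|M_{F\cap B}\|\le U_F+3\eta^2$ and*

$$\|g(M_F)e_o-g(M_{F\cap B})e_o\|_1\le\mathrm{negl}\cdot\bar g(\eta), \tag{7}$$

$$\|g(M_F)e_o\|_1\le m^{o(1)}\,\bar g(U_F). \tag{8}$$

*Without restricting to $\mathcal G$,*

$$\mathbb E\big(X\|g(M_F)e_o\|_1\big)^4\le m^{O(1)}|g|_{1/2}^4. \tag{9}$$

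*Proof.* We use the fact that a forest of maximum degree $D$ has adjacency norm at most $2\sqrt D$. Let $A_0$ and $A_1$ be the adjacency matrices of $F\cap B$ and $F\cap B^+$. The vector $g(M_F)e_o$ depends only on $A_1$.

(1) **Restriction to $B$.** For $|z|=3\sqrt L$, every subforest of $B^+$ has resolvent norm at most $L^{-1/2}$. If $v$ has depth $r$, then $(z-A_0)^{-1}_{vo}$ is either zero or a product of $r+1$ diagonal resolvent entries of such subforests. Its modulus is therefore at most $L^{-r/2}$.

On vectors supported in $B$, the matrix $A_1-A_0$ reads only the entries at depth $r$. The resolvent identity gives

$$\|(z-A_1)^{-1}e_o-(z-A_0)^{-1}e_o\|_2\le2|B|^{1/2}e^{-L\sqrt{\log L}/2}.$$

By Lemma 9(a), $|g(z/\sqrt\Delta)|\le e^{O(L\log\log L)}\bar g(\eta)$ on this circle. Cauchy's formula and $|B^+|\le m^{O(1)}$ now give (7).

(2) **Operator norm.** Let $Q$ project onto the vertices counted in (G3). Then $\|QA_0Q\|\le\log L$ and $\|(I-Q)A_0(I-Q)\|\le2\eta^2\sqrt\Delta$. Two vertices have at most one common neighbour, so $\|QA_0(I-Q)\|^2\le U_F^2\Delta+\log L$. Hence

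$$\|M_{F\cap B}\|\le U_F+3\eta^2\le(1+3\eta)U_F.$$

By Lemma 9(b), $\bar g((1+3\eta)U_F)\le m^{o(1)}\bar g(U_F)$. Together with (7) and $|B|\le m^{o(1)}$, this gives (8).

(3) **Fourth moment.** Let $t^2\Delta$ be the maximum degree in $B^+$. By Lemma 9(a),

$$\|g(M_F)e_o\|_1\le|B^+|^{1/2}\,m\,(1+8t)^{\kappa L}|g|_{1/2}.$$

By (5), $P(t\ge t_1)\le m^{O(1)-t_1^2/2}$. With (6), this shows that every fixed moment of $X$, $|B^+|$ and $(1+8t)^{\kappa L}$ is at most $m^{O(1)}$. Hölder's inequality gives (9). $\square$

Define the truncated norm and loss

$$\|g\|_{(\tau)}^2=\mathbb E[\phi(g)^2;E_\tau],\qquad \mathcal L_\tau(g)=\mathbb E[(y_o-\phi(g))^2;E_\tau].$$

**Lemma 14** (Population). *For $\tau$ in a bounded subset of $[1/2,\infty)$,*

$$m^{-O(\eta^{1/4})}|g|_\tau^2\le\mathbb E\big[\|g(M)e_o\|_2^2;E_\tau\big]\le\|g\|_{(\tau)}^2\le m^{o(1)}|g|_\tau^2. \tag{10}$$

*Moreover, $\|g\|=m^{o(1)}|g|_\infty$. For $\tau\in[1/2,1]$,*

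$$0\le\mathcal L(g)-\mathcal L_\tau(g)\le m^{o(1)}\,\mathrm{Tail}_{\tau,\infty}(g). \tag{11}$$

*Proof.* (1) **Upper bounds in (10).** The middle inequality keeps only the contribution of the noise $\xi$. The last follows from (8), Lemma 12(a), and the bound $\bar g(U)^2\le m^{U^2}|g|_\tau^2$ on $E_\tau$.

(2) **Lower bound in (10).** Let $\eta^2\Delta-1\le j\le\tau^2\Delta$ and $0\le i\le j$. Consider the tree of depth at most two whose root has $j$ children, of which $i$ have one child and the rest have none. It belongs to $E_\tau$, and $\mathcal T$ equals it with probability at least

$$e^{-O(j)}/j!\ge e^{-O(\Delta)}m^{-j/\Delta}.$$

Its extreme eigenvalues $\pm z$ satisfy $(z^2-j)(z^2-1)=i$. The eigenvector for $z$ has entry $1$ at the root, $1/z$ or $z/(z^2-1)$ at the children, and $1/(z^2-1)$ at the grandchildren. Thus the root carries at least a third of the squared norm, and the same holds for $-z$.

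As $i$ runs from $0$ to $j$, $z^2$ runs from $j$ to $j+1$ in steps of at most $1/(j-1)$. The points $u=\pm z/\sqrt\Delta$ therefore leave no gap longer than $L^{-3/2}$ in $\{\eta\le|u|\le\tau\}$. Let $Y$ denote the expectation in (10). At each such point,

$$g(u)^2\le e^{O(\Delta)}m^{u^2}Y.$$

Take an interval of length $\eta$ in this range. The set where $|g|$ exceeds its maximum over the points in that interval has $O(L)$ components, each of length at most $L^{-3/2}$. Lemma 9(b) gives $g(u)^2\le m^{u^2+O(\eta)}Y$ throughout the interval. A second application, on $[-\sqrt\eta,\sqrt\eta]$, covers $|u|<\eta$ at the cost of a factor $m^{O(\eta^{1/4})}$.

(3) **Removing the truncation.** For a large constant $C$, Cauchy–Schwarz, (9) and Lemma 12 give

$$\mathbb E[\phi(g)^2;E_C^c]\le m^{-1}|g|_{1/2}^2,\qquad P(E_C^c)\le m^{-1}.$$

With (2) and (10), this proves $\|g\|=m^{o(1)}|g|_\infty$. It also bounds the contribution of $E_C^c$ to (11). On $E_C\setminus E_\tau$, the loss is at most $m^{U^2+o(1)}X^2\,\mathrm{Tail}_{\tau,\infty}(g)$ by (8). Lemma 12(a) completes the proof. $\square$

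**Lemma 15** (Sample). *Fix $\delta\in(0,1/2)$, and let $\tau=\tau_m\in[1/2,1-\delta]$ be deterministic. Let $S_\tau$ be the set of training trees in $E_\tau$. W.h.p., for all $g$,*

$$\frac1m\sum_{i\in S_\tau}\phi_i(g)^2=(1+o(1))\|g\|_{(\tau)}^2,\qquad \max_{i\in S_\tau}\phi_i(g)^2\le m^{1-\delta}\|g\|_{(\tau)}^2, \tag{12}$$

$$\|g\|_S^2+\frac1m\sum_{i=1}^m\|g(M_i)e_o\|_1^2\le m^{o(1)}|g|_1^2, \tag{13}$$

$$-m^{-c}(1+|g|_\tau^2)\le\mathcal L_S(g)-\mathcal L_\tau(g)\le m^{-c}(1+|g|_\tau^2)+m^{o(1)}\,\mathrm{Tail}_{\tau,1}(g). \tag{14}$$

*Proof.* By (8) and Lemma 12(a), $\mathbb E[\phi(g)^4;E_\tau]\le m^{\tau^2+o(1)}|g|_\tau^4$. Let $(p_k)$ be an orthonormal basis for $\|\cdot\|_{(\tau)}$. By (10), $|p_k|_\tau\le m^{o(1)}$.

Consider the $O(L^2)$ pairwise products of the variables $y_o1_{E_\tau}$ and $\phi(p_k)1_{E_\tau}$. Their empirical means have variance at most $m^{\tau^2-1+o(1)}\le m^{-\delta}$. By Chebyshev's inequality, w.h.p. all of them are within $m^{-\delta/3}$ of their expectations. This proves the first part of (12). It also shows that the contribution of $S_\tau$ to $\mathcal L_S(g)$ is within $m^{-c}(1+|g|_\tau^2)$ of $\mathcal L_\tau(g)$.

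By Lemma 12 and Markov's inequality, w.h.p. every training tree lies in $\mathcal G$ and

$$\max_iX_i\le L,\qquad \max_iU_i\le1+o(1),\qquad \frac1m\sum_im^{U_i^2}\le m^{o(1)}.$$

On this event, (8) and Lemma 9(b) give $X_i\|g(M_i)e_o\|_1\le m^{o(1)}\bar g(\min\{U_i,1\})$. This yields the second part of (12) and (13). It also bounds the nonnegative contribution of the trees outside $S_\tau$ to $\mathcal L_S(g)$ by $m^{o(1)}\mathrm{Tail}_{\tau,1}(g)$. $\square$

### B.2 Proof of Theorem 4

Lemma 14 gives the test norm, and (13) gives the upper bound on the training norm. By (12), (10) and (2) with $\tau=1-\delta$, w.h.p. $\|g\|_S\ge m^{-O(\sqrt\delta)}|g|_1$ for all $g$. Let $\delta\to0$. The maximal ratio follows from Lemma 10(a) and (c). $\square$

## C Bounds on the Excess Loss

### C.1 Proof of Theorem 5

(1) **Upper bound.** The outputs of $\hat g$ and $g^*$ are orthogonal projections of the labels, so $\|\hat g\|_S\le1$ and $\|g^*\|\le1$. Theorem 4 gives

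$$|\hat g|_1\le m^{o(1)},\qquad |g^*|_\infty\le m^{o(1)}, \tag{15}$$

and $\mathcal E\le m^{J(\alpha)+o(1)}$.

(2) **The case $\alpha<1/2$.** Fix $\tau$ with $\max\{\frac12,\sqrt{2\alpha}\}<\tau<1$. By (11), (14) and Lemma 10(b), w.h.p.

$$|\mathcal L_S(g)-\mathcal L(g)|\le m^{-c}(1+|g|_\tau^2)\quad\text{for all }g\in\mathcal P_K.$$

Apply this to $\hat g$ and $g^*$, and use (15) and $\mathcal L_S(\hat g)\le\mathcal L_S(g^*)$.

(3) **Lower bound.** Take $u_0$ and $\omega$ from Lemma 10(c). Let $q\in\mathcal P_K$ represent evaluation at $u_0$ in the empirical inner product. Then

$$\hat g(u_0)=\sum_ia_iy_i,\qquad a_i=\frac{\phi_i(q)}m,\qquad \|q\|_S^2\ge\frac{\omega(u_0)^2}{\|\omega\|_S^2}\ge m^{J(\alpha)+u_0^2-o(1)}.$$

Fix a small $\delta$, and put $\tau=1-\delta$ and $\varsigma^2=\sum_{i\in S_\tau}a_i^2$. By (2), (10), (12) and (13),

$$\varsigma^2\ge m^{J(\alpha)+u_0^2-1-O(\sqrt\delta)},\qquad \max_{i\in S_\tau}a_i^2\le2m^{-\delta}\varsigma^2 .$$

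Condition on the trees and features. The $a_i$ are then fixed and the $y_i$ are independent. Even given all other labels in its tree, the log-odds of a root label is $O(|x_o|+\deg o)$. W.h.p. this is $o(L)$ for all training roots, so each $y_i$ has conditional variance at least $m^{-o(1)}$.

By the Berry–Esseen theorem, $\sum_{i\in S_\tau}a_iy_i$ falls in an interval of length $2m^{-\delta}\varsigma$ with probability $o(1)$, uniformly in the interval. Hence $|\hat g(u_0)-g^*(u_0)|\ge m^{-\delta}\varsigma$ w.h.p. By Theorem 4,

$$\mathcal E\ge m^{-o(1)}|\hat g-g^*|_\infty^2\ge m^{J(\alpha)-1-O(\sqrt\delta)}.$$

Let $\delta\to0$. $\square$

### C.2 Proof of Theorem 6

When $\lambda=0$, the residual $\varepsilon=y_o-\frac{\sqrt s}{1+s}x_o$ satisfies $\mathbb E[\varepsilon x_v\mid\mathcal T]=0$ for every $v$. Thus $g^*$ is the constant $\sqrt s/(1+s)$.

Let $(p_k)$ be an orthonormal basis of $\mathcal P_K$ for $\|\cdot\|_{(1)}$. Given the trees, the variables $\varepsilon_i\phi_i(p_k)$ are centred and independent over $i$, with variances $O(\|p_k(M_i)e_o\|_1^2)$. By (10), (13) and Markov's inequality, w.h.p.

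$$\sum_k\Big(\frac1m\sum_i\varepsilon_i\phi_i(p_k)\Big)^2\le m^{-1+o(1)}.$$

For $h=\hat g-g^*$, the normal equations, (10) and Theorem 4 give

$$\|h\|_S^2=\frac1m\sum_i\varepsilon_i\phi_i(h)\le m^{-1/2+o(1)}\|h\|_{(1)}\le m^{-1/2+o(1)}\|h\|_S .$$

Hence $\mathcal E\le m^{J(\alpha)-1+o(1)}$ by Theorem 4. Theorem 5 gives the matching lower bound. Finally,

$$\mathrm{Gap}=\mathcal E+\|h\|_S^2+\mathcal L(g^*)-\mathcal L_S(g^*),$$

and $\mathcal L(g^*)-\mathcal L_S(g^*)=O_P(m^{-1/2})$. $\square$

## D Homophilic and Heterophilic Graphs

### D.1 Lemmas for Theorem 7

For $\tau\in[1/2,1]$, let $F$ be the forest obtained from $\mathcal T$ by deleting all edges at vertices of degree greater than $\tau^2\Delta$. Write $\tilde M=M_F$ and

$$\tilde{\mathcal L}(g)=\mathbb E\big(y_o-(g(\tilde M)x)_o\big)^2.$$

Lemmas 16–18 involve no training set, so $m=e^L$ may be any large real number.

**Lemma 16** (Pruned Model). *There are probability measures $\nu$ and $\mu$ on $[-3,3]$, independent of $s$, such that*

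$$\int g^2d\nu=\mathbb E\|g(\tilde M)e_o\|_2^2,\qquad \int g^2d\mu=\mathbb E(g(\tilde M)y)_o^2,$$

$$\tilde{\mathcal L}(g)=\int(1-\sqrt s\,g)^2d\mu+\int g^2d\nu. \tag{16}$$

*Moreover,*

$$m^{-O(\eta^{1/4})}|g|_\tau^2\le\int g^2d\nu\le\int g^2d(\nu+\mu)\le m^{o(1)}|g|_\tau^2, \tag{17}$$

$$|\tilde{\mathcal L}(g)-\mathcal L_\tau(g)|\le m^{-1/5}(1+|g|_\tau^2). \tag{18}$$

*Proof.* On the pruned $n$-vertex graph, take the empirical spectral measure and the spectral measure of $y/\sqrt n$. For fixed $m$ the degrees are bounded, so local convergence gives limits $\nu$ and $\mu$ with the stated identities.

A walk of length $2k$ from $o$ to a vertex at depth $j$ splits into the $j$ edges of the geodesic and $j+1$ closed walks. The number of such walks in $F$ is at most $\binom{2k}{j}(2\sqrt\Delta)^{2k-j}$. On average there are $d^j$ vertices at depth $j$. Hence both $2k$-th moments are at most $(2+d/\sqrt\Delta)^{2k}$, which proves the support claim.

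The lower bound in (17) holds because pruning does not alter the finite trees used in Lemma 14. The upper bound follows from (8), (9) and Lemma 12, since $U_F\le\min\{U,\tau\}$.

For (18), there are three cases.

- On $E_\tau$ we have $F\cap B=B$, so (7) makes the difference negligible.
- On $\mathcal G\setminus E_\tau$, some vertex of $B$ has degree greater than $\tau^2\Delta$. If $U_F>\eta$, then $U_F$ is attained at a different vertex. Lemma 12 gives $\mathbb E[m^{U_F^2};\mathcal G\setminus E_\tau]\le m^{-\tau^2+o(1)}$. Now apply (8) and $\tau^2\ge1/4$.
- On $\mathcal G^c$, apply (9) and Cauchy–Schwarz. $\square$

The next lemma is the only place where $\lambda\ne0$ is used directly.

**Lemma 17** (Signal at High Frequencies). *If $\lambda\ne0$ and $\deg p\le\kappa L-1$, then*

$$\int p^2d\nu\le L^{-1/2}\int p^2d\mu+e^{O(r)}\,\bar p(\eta)^2 .$$

*Proof.* Fix a tree in $\mathcal G$. Let $H=M_{F\cap B}$, so that $\|H\|\le2$. Let $\mathcal H$ be the set of vertices whose degree in $F\cap B$ exceeds $\eta^4\Delta$. Then $|\mathcal H|\le\log L$.

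Let $Q$ project onto $\mathcal H$, and put $H_0=(I-Q)H(I-Q)$, so that $\|H_0\|\le2\eta^2$. For $h\in\mathcal H$, let $N_h$ be its set of neighbours in $F\cap B$ outside $\mathcal H$. Then $|N_h|=L^{1-o(1)}$. For a vector $f$, write $\|f\|_y^2=\mathbb E[\langle f,y\rangle^2\mid\mathcal T]$.

(1) **Labels of hubs cannot cancel.** Let $a$ be a vector supported on $\mathcal H$. Put $\psi(v)=\sum_h\rho^{\operatorname{dist}(v,h)}a_h$, where the sum is over the descendants $h$ of $v$ in $\mathcal T$, including $v$. Then

$$\langle a,y\rangle=\psi(o)y_o+\sum_{v\ne o}\psi(v)\big(y_v-\rho\,y_{\mathrm{parent}(v)}\big).$$

The terms are orthogonal, so $\|a\|_y^2\ge(1-\rho^2)\|\psi\|_2^2$. Also $a_v=\psi(v)-\rho\sum_{v'\text{ child of }v}\psi(v')$, and at most $|\mathcal H|$ children contribute. Hence $\|a\|_2\le(1+|\mathcal H|^{1/2})\|\psi\|_2$, and

$$\|a\|_y\ge L^{-o(1)}\|a\|_2. \tag{19}$$

(2) **Expansion around the hubs.** Let $\mathcal V$ be the span of the eigenvectors of $H$ whose eigenvalues have modulus at least $\eta$. For $f\in\mathcal V$, put $f_k=H^{-k}f\in\mathcal V$, so that $\|f_k\|_2\le\eta^{-k}\|f\|_2$. We have

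$$(I-Q)f_k=(I-Q)HQf_{k+1}+H_0f_{k+1}. \tag{20}$$

Since $\|H_0\|/\eta\le2\eta<1$, iterating (20) gives

$$f=Qf+\Delta^{-1/2}\sum_{k\ge0}\sum_{h\in\mathcal H}f_{k+1}(h)\,H_0^k1_{N_h}. \tag{21}$$

The vector $\sqrt\Delta\,H_01_{N_h}$ is the indicator of a set of vertices at distance two from $h$. The vector $H_0^k1_{N_h}$ is supported within distance $k+1$ of $h$. By (G2) and Cauchy–Schwarz, for $k\ge1$,

$$\|H_0^k1_{N_h}\|_1\le\Delta^{-1/2}L^{1.1}b^{(k+3)/2}(2\eta^2)^{k-1}.$$

Thus $Qf$ and the terms with $k\ge1$ in (21) have total $\ell^1$ norm at most $L^{0.1+o(1)}\|f\|_2$.

For $k=0$, the sum $\sum_{v\in N_h}y_v$ differs from $\rho|N_h|y_h$ by at most $|N_h|^{1/2}$ in root mean square. Apply (19) to $a_h=\rho\Delta^{-1/2}|N_h|f_1(h)$. Since $\rho\neq0$, we obtain

$$\|f\|_y\ge L^{1/2-o(1)}\|Qf_1\|_2-L^{0.1+o(1)}\|f\|_2 .$$

By (20), $(1-2\eta)\|f\|_2\le\|Qf\|_2+2\|Qf_1\|_2$. Adding the last display for $f$ and for $Hf$ gives

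$$\|f\|_y+\|Hf\|_y\ge L^{1/2-o(1)}\|f\|_2. \tag{22}$$

(3) **Averaging.** Let $f$ be the projection of $p(H)e_o$ onto $\mathcal V$. By (7) and $|B|\le e^{O(r)}$, both $p(\tilde M)e_o-f$ and $\tilde Mp(\tilde M)e_o-Hf$ have $\ell^1$ norm at most $e^{O(r)}\bar p(\eta)$. Square (22), take expectations, and use (9) on $\mathcal G^c$:

$$\int p^2d\nu\le L^{-1+o(1)}\int(1+u^2)p^2d\mu+e^{O(r)}\bar p(\eta)^2+\mathrm{negl}\cdot|p|_\tau^2 .$$

We have $u^2\le9$ on the support of $\mu$, and (17) absorbs the last term into the left side. $\square$

Let $\mathcal R_s(k)=\min_{g\in\mathcal P_k}\tilde{\mathcal L}(g)$. It depends on $L$ and $\tau$ only through the pruning level $\tau^2\Delta$.

**Lemma 18** (No Plateau). *Let $\lambda\ne0$. Fix $\tau\in[1/2,1)$, $0<a<a'$, $\epsilon>0$, and a compact interval $\mathcal I\subset(0,\infty)$. For large $L$,*

$$\mathrm{Leb}\big\{s\in\mathcal I:\ \mathcal R_s(aL)-\mathcal R_s(a'L)\le e^{-\epsilon L}\big\}\le\exp\big(-c(\log L)^{1/60}\big).$$

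*Proof.* Take $\kappa\ge a'+1$. Equip $\mathcal P_{a'L}$ with the inner product of $L^2(\sigma)$, where $\sigma=\nu+\mu$. Define the operator $\Lambda$ on this space by

$$\langle\Lambda p,q\rangle_\sigma=\int pq\,d\nu .$$

Then $0\preceq\Lambda\preceq I$, and $\Lambda$ does not depend on $s$. Put

$$\ell=\lceil\eta^{1/5}L\rceil,\qquad N=\lceil\ell\log_2(3/\eta)\rceil+1 .$$

For large $L$ we have $N\le L(\log L)^{-1/60}$.

(1) **Multiplying by $u^\ell$ suppresses noise.** Let $g\in\mathcal P_{aL}$ and $p=u^\ell g$. On $2\eta\le|u|\le\sqrt\eta$ we have $|g|\le(2\eta)^{-\ell}|p|$. Bound $p$ there by (17), and apply Lemma 9(b) to $g$ on $[-\sqrt\eta,\sqrt\eta]$. Since $\eta^{1/4}L=o(\ell)$, this gives

$$\bar g(2\eta)\le e^{o(\ell)}(2\eta)^{-\ell}\|p\|_\sigma .$$

Splitting $\int g^2d\sigma$ at $|u|=2\eta$ yields the first inequality below. We also get $\bar p(\eta)\le2^{-\ell}e^{o(\ell)}\|p\|_\sigma$. Since $r=o(\ell)$, Lemma 17 yields the second:

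$$\|p\|_\sigma\ge\eta^\ell\|g\|_\sigma,\qquad \int p^2d\nu\le\tfrac1{16}\|p\|_\sigma^2. \tag{23}$$

(2) **Some $\Lambda^j1$ is far from $\mathcal P_{aL}$.** Let $g_j$ be the orthogonal projection of $\Lambda^j1$ onto $\mathcal P_{aL}$. Put

$$\zeta=\max_{0\le j\le N}\|\Lambda^j1-g_j\|_\sigma,\qquad p_j=u^\ell g_j .$$

For $j<N$ and $q\in\mathcal P_{a'L}$, the definition of $\Lambda$ gives

$$\Big|\int g_{j+1}q\,d\sigma-\int g_jq\,d\nu\Big|\le2\zeta\|q\|_\sigma.$$

Choose $q=u^{2\ell}g_{j+1}$, which is allowed because $\ell=o(L)$. Its norm is at most $3^\ell\|p_{j+1}\|_\sigma$. Cauchy–Schwarz and (23) give

$$\|p_{j+1}\|_\sigma\le\tfrac14\|p_j\|_\sigma+2\cdot3^\ell\zeta .$$

Hence $\|p_N\|_\sigma\le3^\ell(\sqrt2\,4^{-N}+3\zeta)$.

On the other hand, $\|1\|_\sigma^2=2$ and $\langle\Lambda1,1\rangle_\sigma=1$. Jensen's inequality gives $\|\Lambda^N1\|_\sigma\ge\sqrt2\,2^{-N}$. Using (23) and $(3/\eta)^\ell\le2^{N-1}$, we obtain

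$$\sqrt2\,2^{-N}-\zeta\le\|g_N\|_\sigma\le2^{N-1}\big(\sqrt2\,4^{-N}+3\zeta\big).$$

Therefore $\zeta\ge4^{-N-1}$.

(3) **Analyticity in $s$.** Put $f=1-\sqrt s\,g$ and $z=1-1/s$. Then (16) becomes

$$\tilde{\mathcal L}(g)=\langle(I-z\Lambda)f,f\rangle_\sigma-\tfrac2s\langle\Lambda1,f\rangle_\sigma+\tfrac1s .$$

Its minimizer over $\mathcal P_{a'L}$ is $f=s^{-1}(I-z\Lambda)^{-1}\Lambda1$.

By step (2), there are $1\le j\le N$ and a unit vector $e\perp\mathcal P_{aL}$ with $\langle\Lambda^j1,e\rangle_\sigma=\zeta$. Define

$$\Phi(z)=\langle(I-z\Lambda)^{-1}\Lambda1,e\rangle_\sigma .$$

Since $I-z\Lambda\succeq\min\{1,1/s\}I$,

$$\mathcal R_s(aL)-\mathcal R_s(a'L)\ge s^{-2}\min\{1,1/s\}\,\Phi(1-1/s)^2 .$$

Let $\Omega$ be the disc with diameter $(-R,\,1-1/R)$. Choose the constant $R$ so large that $\Omega$ contains $\{|z|\le1/2\}$ and $\{1-1/s:s\in\mathcal I\}$. On $\Omega$, the function $\Phi$ is analytic and bounded by $\sqrt2R$. Its Taylor coefficient of order $j-1$ at $0$ is $\zeta$, so

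$$\max_{|z|=1/2}|\Phi(z)|\ge2^{-N}\zeta\ge e^{-O(N)}.$$

Apply Lemma 9(c) to $\Phi/(\sqrt2R)$ with $D=O(N)$. The set in the statement has measure at most $Ce^{-c\epsilon L/N}$, as required. $\square$

### D.2 Proof of Theorem 7

(1) **Choice of $s$.** For rational $\gamma>1$, the bound in Lemma 18 is summable along $L_j=\gamma^j$. By the Borel–Cantelli lemma, almost every $s$ has the following property. For all rationals $\gamma>1$, $\tau_0\in[1/2,1)$ and $0<a<a'$, the model pruned at level $\tau_0^2L_j/\log L_j$ satisfies

$$\mathcal R_s(aL_j)-\mathcal R_s(a'L_j)\ge e^{-o(L_j)}. \tag{24}$$

Fix such an $s$. Fix $\alpha>1/2$ and $\delta\in(0,J(\alpha))$, and take $\epsilon$ from Lemma 11. Choose rationals with $\alpha-\epsilon<a<a'<\alpha$.

(2) **Cutoff and pruning level.** Let $k=\lfloor(\alpha-a')L/2\rfloor$, and define

$$\chi(u)=P\big(\mathrm{Bin}(k,u^2/9)\le k/300\big),\qquad u\in[-3,3].$$

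This is a polynomial of degree at most $(\alpha-a')L$, with values in $[0,1]$ on $[-3,3]$. By Hoeffding's inequality there is $c_0\in(0,1/200)$ such that

$$1-\chi\le m^{-c_0}\ \text{ on }|u|\le\tfrac18,\qquad \chi\le m^{-c_0}\ \text{ on }\tfrac14\le|u|\le3 .$$

Choose rationals $\tau_0<1<\gamma$ close to $1$. We require that $a/\gamma>\alpha-\epsilon$, that $\tau_0/\sqrt\gamma\ge1/2$, and that (2) gives $|g|_1\le m^{c_0/2}|g|_\tau$ for all $\tau\in[\tau_0/\sqrt\gamma,1]$.

Given $m$, take $j$ with $L_j\le L<\gamma L_j$, and define $\tau$ by $\tau^2\Delta=\tau_0^2L_j/\log L_j$. Then $\tau\in[\tau_0/\sqrt\gamma,\tau_0]$. For this pruning level, (24) and monotonicity in the order give

$$\mathcal R_s((\alpha-\epsilon)L)-\mathcal R_s(a'L)\ge m^{-o(1)}. \tag{25}$$

(3) **The training loss is small.** Let $g_+\in\mathcal P_{a'L}$ attain $\mathcal R_s(a'L)\le1$. By (16) and (17), $|g_+|_\tau\le m^{o(1)}$. Since $0\le\chi\le1$ on the supports of $\nu$ and $\mu$,

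$$\tilde{\mathcal L}(\chi g_+)-\tilde{\mathcal L}(g_+)\le2\sqrt s\int(1-\chi)g_+\,d\mu\le m^{o(1)}|1-\chi|_\tau\le m^{-c_0+o(1)} .$$

Treating $|u|\le1/4$ and $1/4\le|u|\le1$ separately gives

$$\mathrm{Tail}_{\tau,1}(\chi g_+)\le m^{-3/16+o(1)}+m^{-2c_0}|g_+|_1^2\le m^{-c_0+o(1)}.$$

Since $\chi g_+\in\mathcal P_K$, (14) and (18) show that w.h.p.

$$\mathcal L_S(\hat g)\le\mathcal L_S(\chi g_+)\le\mathcal R_s(a'L)+m^{-c}. \tag{26}$$

(4) **The test loss is large.** Work on the high-probability event where Theorem 4, (14) and (15) hold. Suppose that $|\hat g|_\infty^2\le m^{J(\alpha)-\delta}$. Lemma 11 gives $g_-\in\mathcal P_{(\alpha-\epsilon)L}$ with $|g_-|_1\le m^{o(1)}$ and $\|\hat g-g_-\|_S\le m^{-\epsilon+o(1)}$. By (14) and (18),

$$\mathcal R_s((\alpha-\epsilon)L)\le\tilde{\mathcal L}(g_-)\le\mathcal L_S(g_-)+m^{-c}=\mathcal L_S(\hat g)+\|\hat g-g_-\|_S^2+m^{-c}.$$

Together with (26), this contradicts (25) for large $m$.

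Hence $\|\hat g\|^2\ge m^{J(\alpha)-\delta-o(1)}$ w.h.p., for every small $\delta>0$. With Theorem 5, this gives $\mathcal L(\hat g)=m^{J(\alpha)+o(1)}$. Both $\mathcal E$ and $\mathrm{Gap}$ differ from $\mathcal L(\hat g)$ by at most $1$, and $J(\alpha)>0$. The theorem follows. $\square$

### D.3 Proof of Proposition 8

Take $\tau^2=1/2$, and write $\tilde\phi(g)=(g(\tilde M)x)_o$. Since $U_F\le\min\{U,\tau\}$, Lemmas 12 and 13 together with (17) give

$$\mathbb E\tilde\phi(g)^4\le m^{1/2+o(1)}\big(\mathbb E\tilde\phi(g)^2\big)^2 .$$

Let $\tilde{\mathcal L}_S$ be the training loss on the pruned graph. The Chebyshev argument of Lemma 15 shows that, w.h.p., for all $g\in\mathcal P_K$,

$$|\tilde{\mathcal L}_S(g)-\tilde{\mathcal L}(g)|\le m^{-c}\big(1+\mathbb E\tilde\phi(g)^2\big)\le m^{-c}\big(3+2\tilde{\mathcal L}(g)\big).$$

The minimizer of $\tilde{\mathcal L}_S$ has training loss at most $1$. Its gap is therefore $O(m^{-c})$, and its test loss is at most $\mathcal R_s(K)+O(m^{-c})$. Finally, (15) and (18) give

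$$\mathcal R_s(K)\le\tilde{\mathcal L}(g^*)\le\mathcal L(g^*)+m^{-1/5+o(1)}.\qquad\square$$
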